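\documentclass[onecolumn,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\RD}{\mathsf{R}}
\newcommand{\Ind}[1]{\mathbf{1}\{#1\}}

\begin{document}

\title{The worst-case rate loss of memoryless priors in lossy source coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

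\subsection*{\centering Abstract}
\textit{The one shot bounds of Elkayam and Feder for lossy compression require an optimization over a prior on the reproduction sequences. We determine how much rate can be lost by allowing only memoryless priors. The worst case is taken over all memoryless sources on finite alphabets of any size, with per-letter distortion in $[0,1]$. Suppose that the expected total distortion at rate $R$ must be matched within a tolerance that vanishes subexponentially in the block length $n$. Then the worst-case loss tends to $\log(1+R)$ nats per letter, and to $\frac1k\log(1+kR)$ for priors that are i.i.d.\ over blocks of fixed length $k$. The extremal sources depend on $n$. The loss tends to zero if the tolerance grows without bound, and to infinity if the tolerance is zero. Under the excess distortion criterion with small error exponents, the same loss $\frac1k\log(1+kR)$ is approached by sources that do not depend on $n$.}

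\section{Introduction}
A one shot bound holds for every source and every block length, but it usually contains an optimization as large as the problem itself. For lossy compression, Elkayam and Feder \cite{EF20} bound the optimal average distortion from both sides by one functional, minimized over a prior on the reproduction space. When the source is memoryless, one would like to search over memoryless priors only. In their discussion of prior optimization they note that no analogue of the Verd\'u--Han reduction for channels \cite{VH94} is available for this functional, and they report simulations in which memory helps.

This paper finds the best reduction of this kind that holds uniformly over finite memoryless sources, to first order in the rate. The answer has three parts. In each, $R$ and $\eta>0$ are fixed, the per-letter distortion lies in $[0,1]$, and the block length $n$ is large.
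\begin{enumerate}
\item \textbf{Achievability}: At rate $R+\log(1+R)+\eta$, an i.i.d.\ random code reproduces the source sequence at least as well as any given code of rate $R$, except with probability $e^{-cn}$. The constant $c>0$ does not depend on the source or on the alphabets (Theorem \ref{thm:ach} and Corollary \ref{cor:ach}).
\item \textbf{Converse}: For a suitable source depending on $n$, every memoryless prior at rate $R+\log(1+R)-\eta$ has a distortion larger, by any prescribed factor, than that of a code of rate $R$ (Theorem \ref{thm:conv}). For the excess distortion exponent, a fixed source exhibits the same loss (Theorem \ref{thm:excess}).
\item \textbf{Tolerance}: The loss falls below $\eta$ if a large enough constant may be added to the total distortion. It is unbounded if nothing may be added (Propositions \ref{prop:large} and \ref{prop:zero}).
\end{enumerate}
Thus the gain from memory can be linear in $n$. At low rates, memoryless priors can need almost twice the rate of an optimal code.

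The cause is the presence of rare letters that are expensive to describe. They consume a random part of the rate, so that the rate left for the other letters can be anywhere in $[0,R]$. A code adapts to this remainder once per block. A memoryless prior must provide for all its values at every position.

\subsection{Notation}
Logarithms are natural, $[m]=\{1,\dots,m\}$, and $h_2$ is the binary entropy. Bold letters denote sequences of length $n$. The set of distributions on $\cY$ is $\mathcal{P}(\cY)$. For a function $f$ on the source alphabet we write $\bar f=\E f(X)$ with $X\sim P$. For a channel $V$ we write $D(V\|Q|P)=\sum_xP(x)D(V(\cdot|x)\|Q)$.

\section{Problem setting}
A \textbf{source} consists of finite sets $\cX,\cY$, a distribution $P$ on $\cX$ with full support, and a function $d:\cX\times\cY\to[0,\infty)$. The input is $\bX\sim P^n$. Rates are per letter, whereas distortion is not normalized:
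$$d(\bx,\by)=\sum_{i=1}^nd(x_i,y_i).$$
A channel $W$ from $\cX^n$ to $\cY^n$ has \textbf{rate $R$ relative to} the prior $\Pi\in\mathcal{P}(\cY^n)$ if $W(\by|\bx)\le e^{nR}\Pi(\by)$ for all $\bx,\by$. In that case every $g\ge0$ satisfies
\begin{equation}\label{eq:change}
\E_{P^n\times W}\,g(\bX,\bY)\le e^{nR}\,\E_{P^n\times\Pi}\,g(\bX,\bY).
\end{equation}
Let $\tilde D_n(R,\Pi)$ be the minimum of $\E\,d(\bX,\bY)$ over these channels. This is the functional $\tilde D(e^{-nR},\Pi)$ of \cite{EF20}, written in its variational form. For $k$ dividing $n$ put
$$\hat D_n(R)=\inf_{\Pi\in\mathcal{P}(\cY^n)}\tilde D_n(R,\Pi),\qquad
\hat D_n^{(k)}(R)=\inf_{Q\in\mathcal{P}(\cY^k)}\tilde D_n(R,Q^{n/k}).$$
Memoryless priors correspond to $k=1$.

Two kinds of channels give these quantities their meaning. The encoder of a code with at most $e^{nR}$ words has rate $R$ relative to the uniform distribution on the code. Hence no such code has distortion below $\hat D_n(R)$, which is the converse of \cite{EF20}. Next, draw at most $e^{nR}$ words from $\Pi$ and output one nearest to $\bx$. By the union bound this channel has rate $R$ relative to $\Pi$. Hence $\tilde D_n(R,\Pi)$ is a lower bound on the distortion of random coding with $\Pi$.

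\begin{definition}
The \textbf{rate loss} at tolerance $\varepsilon\ge0$ is
$$\Psi_{n,k}(R,\varepsilon)=\inf\left\{\delta\ge0:\ \hat D_n^{(k)}(R+\delta)\le\hat D_n(R)+\varepsilon\ \text{ for every source with }d\le1\right\}.$$
\end{definition}
We will compare it with
$$\psi_k(R)=\frac1k\log(1+kR).$$
Whenever $k$ appears, $n$ is a multiple of $k$.

\section{Achievability bound}
\subsection{Pairwise correct probability}
For $Q\in\mathcal{P}(\cY)$ let
$$p_Q(x,y)=Q\{y':d(x,y')\le d(x,y)\},$$
and define $p_\Pi(\bx,\by)$ for sequences in the same way. This is the pairwise correct probability of \cite{EF20}, with ties counted in full.

To handle expensive letters we need a prior under which no reproduction letter is often hard to match. The following lemma and its proof adapt the minimax argument for stable lotteries in voting theory \cite{CJMW20,JMW20}, which was extended to convex functions of the rank in \cite{CLRVW24}.

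\begin{lemma}\label{lem:rank}
For every source and every $\beta\in(0,1)$ there is $Q_0\in\mathcal{P}(\cY)$ such that
$$\E\,p_{Q_0}(X,y)^{-\beta}\le\frac1{1-\beta}\qquad\text{for all }y\in\cY.$$
\end{lemma}
\begin{proof}
For $\xi>0$ let $\Phi_\xi(Q,S)=\E_{P\times S}\,(\xi+p_Q(X,Y))^{-\beta}$. It is continuous, convex in $Q$ and linear in $S$. If $Y\sim S$, then $\PR\{p_S(x,Y)\le u\}\le u$ for all $x$ and $u\in[0,1]$. So $\Phi_\xi(S,S)\le\int_0^1u^{-\beta}du=1/(1-\beta)$. By the minimax theorem, some $Q_\xi$ has $\Phi_\xi(Q_\xi,S)\le1/(1-\beta)$ for all $S$.

Let $Q_0$ be a limit point of $Q_\xi$ as $\xi\to0$. Since $\Phi_\xi$ decreases in $\xi$, we have $\Phi_{\xi'}(Q_0,S)\le1/(1-\beta)$ for every $\xi'>0$. Let $\xi'\to0$ and take $S$ to be a point mass.
\end{proof}

\subsection{Performance of a memoryless prior}
\begin{theorem}[Uniform reduction to memoryless priors]\label{thm:ach}
For all $R,\eta>0$ there are $c>0$ and $n_0$, depending only on $R$ and $\eta$, with the following property. Every source has a $Q\in\mathcal{P}(\cY)$ such that, for all $n\ge n_0$ and every channel $W$ of rate $R$ relative to any prior,
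$$\PR_{P^n\times W}\left\{p_{Q^n}(\bX,\bY)<e^{-n(R+\log(1+R)+\eta)}\right\}\le e^{-cn}.$$
\end{theorem}

\begin{corollary}\label{cor:ach}
Let $R,\eta>0$, $k\ge1$ and $R'=R+\psi_k(R)+\eta$. There are $c>0$ and $n_0$, depending only on $R,\eta,k$, such that every source has a $Q\in\mathcal{P}(\cY^k)$ with the following property. Let $n\ge n_0$, let $\bY$ be the output of a channel of rate $R$, and let $\cC$ consist of $\lfloor e^{nR'}\rfloor$ words drawn from $Q^{n/k}$, independently of each other and of $(\bX,\bY)$. Then
\begin{equation}\label{eq:dominate}
\PR\Big\{\min_{\by'\in\cC}d(\bX,\by')>d(\bX,\bY)\Big\}\le e^{-cn}.
\end{equation}
In particular, if $d\le1$ then
\begin{equation}\label{eq:avg}
\hat D_n^{(k)}(R')\le\hat D_n(R)+ne^{-cn}.
\end{equation}
\end{corollary}

The proof matches the expensive positions of $(\bX,\bY)$ one by one, using Lemma \ref{lem:rank}. On the other positions it matches only the sum of the distortions, using an exponential tilt of $Q$. The main point is that the two costs are charged to the same budget $nR$.

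\begin{proof}[Proof of Theorem \ref{thm:ach}]
Let $\alpha\in(0,1/4]$ be small in terms of $R$ and $\eta$. Constants in $O(\cdot)$ depend only on $R$. Put
$$K=\alpha^{-2},\quad B=\log(1/\alpha),\quad L=K+B,\quad r=R+\eta/2,\quad\delta=\log(1+r)+3\alpha.$$
Note that $B\le\alpha K$.

\emph{Step 1: the prior.}
Take $Q_0$ from Lemma \ref{lem:rank} with $\beta=1-\alpha$, and let $\kappa=-\log p_{Q_0}$. Call a pair $(x,y)$ \emph{heavy} if $\kappa(x,y)>K$, and \emph{light} otherwise. For every $y$,
\begin{equation}\label{eq:heavy}
\E\left[e^{(1-2\alpha)\kappa(X,y)}\Ind{\kappa(X,y)>K}\right]\le\alpha^{-1}e^{-\alpha K}\le\alpha.
\end{equation}
Let $q(x)$ be the smallest value of $d(x,y)$ over the $y$ for which $(x,y)$ is light. Such $y$ exist, since a worst reproduction of $x$ has $\kappa=0$. Define
$$\rho(x,y)=\max\{d(x,y)-q(x),0\}.$$
Then $d\le q+\rho$, with equality on light pairs, and $Q_0\{y:\rho(x,y)=0\}\ge e^{-K}$.

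For $\Delta\ge0$ let
\begin{equation}\label{eq:RD}
\RD(\Delta,S)=\min_{V:\ \E_{P\times V}\rho\le\Delta}D(V\|S|P),\qquad\RD(\Delta)=\min_S\RD(\Delta,S).
\end{equation}
Thus $\RD(\Delta)$ is the rate distortion function of $(P,\rho)$. Take $Q_1$ from Lemma \ref{lem:mix} in the appendix and set $Q=(1-\alpha)Q_1+\alpha Q_0$. Since $-\log(1-\alpha)\le2\alpha$,
\begin{align}
Q\{y:\rho(x,y)=0\}&\ge e^{-L}&&\text{for all }x,\label{eq:Qzero}\\
\RD(\Delta,Q)&\le\RD(\Delta)+\delta&&\text{whenever }\RD(\Delta)\le r.\label{eq:Qmix}
\end{align}

For $0\le s<\infty$ let $V_s(y|x)=Q(y)e^{-s\rho(x,y)}/Z_s(x)$, where $Z_s(x)$ normalizes. Let $V_\infty(\cdot|x)$ be $Q$ conditioned on $\rho(x,\cdot)=0$. Put
\begin{equation}\label{eq:tilt}
\mu_s(x)=\sum_yV_s(y|x)\rho(x,y),\qquad a_s(x)=D(V_s(\cdot|x)\|Q).
\end{equation}
Both are continuous on $[0,\infty]$, with $a_0=0$ and $\mu_\infty=0$. The derivative of $a_s(x)$ is $s$ times a variance, so $a_s(x)$ is nondecreasing in $s$. By \eqref{eq:Qzero}, $V_s(y|x)\le e^LQ(y)$ and hence $0\le a_s\le L$.

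Lemma \ref{lem:slope} in the appendix turns \eqref{eq:Qzero} and \eqref{eq:Qmix} into the following statement. There is $\hat s\in(0,\infty]$ such that each finite $s\in[0,\hat s]$ has functions
\begin{equation}\label{eq:ell}
\ell_s(x,y)=-\sigma_s\rho(x,y)-\log z_s(x),\qquad f_s(x)=a_s(x)+\sigma_s\mu_s(x)+\log z_s(x),
\end{equation}
with $\sigma_s\ge0$ and $\ell_0=0$, which satisfy
\begin{gather}
\E\,e^{\ell_s(X,y)}\le1\ \text{ for all }y,\qquad f_s\le L,\qquad\E\,e^{-f_s(X)}\le1,\qquad\bar f_s\le\delta,\label{eq:props}\\
\bar a_{\hat s}-\bar f_{\hat s}\ge r\qquad\text{if }\hat s<\infty.\label{eq:top}
\end{gather}
Fix a grid $0=s_0<\dots<s_N=\hat s$ with $\bar a_{s_{j+1}}-\bar a_{s_j}\le\alpha$ and $N\le L/\alpha+1$.

\emph{Step 2: typical pairs.}
Given $(\bx,\by)$, let $I$ be the set of light positions and let $H=\sum_{i\notin I}\kappa(x_i,y_i)$. Call $(\bx,\by)$ \emph{typical} if
\begin{align}
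\sum_{i\in I}\ell_s(x_i,y_i)+(1-2\alpha)H&\le n(R+2\alpha),\label{eq:T1}\\
\sum_{i=1}^n\max\{f_s(x_i),-B\}&\le n(\bar f_s+2\alpha),\label{eq:T2}\\
\Big|\sum_{i=1}^na_s(x_i)-n\bar a_s\Big|&\le n\alpha.\label{eq:T3}
\end{align}
The first two are required at every finite grid point, and the third at every grid point.

The left side of \eqref{eq:T1} is $\sum_i\log g(x_i,y_i)$, where $g=e^{\ell_s}$ on light pairs and $g=e^{(1-2\alpha)\kappa}$ on heavy pairs. By \eqref{eq:heavy} and \eqref{eq:props}, $\E\,g(X,y)\le1+\alpha$ for every $y$. So \eqref{eq:change} gives $\E_{P^n\times W}\prod_ig(X_i,Y_i)\le e^{n(R+\alpha)}$. By Markov's inequality, \eqref{eq:T1} fails with probability at most $e^{-n\alpha}$.

The summands in \eqref{eq:T2} lie in $[-B,L]$ and have mean at most $\bar f_s+\E\,e^{-f_s(X)-B}\le\bar f_s+\alpha$. Those in \eqref{eq:T3} lie in $[0,L]$. By Hoeffding's inequality and the union bound, $(\bX,\bY)$ is atypical with probability at most
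$$(L/\alpha+2)\left(e^{-n\alpha}+3e^{-n\alpha^2/(2L^2)}\right).$$
This bound does not involve the source. It remains to bound $p_{Q^n}(\bx,\by)$ for a fixed typical pair. From \eqref{eq:T1} at $s=0$,
\begin{equation}\label{eq:H}
H\le n(R+O(\alpha)),\qquad B|I^c|\le BH/K=O(\alpha n).
\end{equation}
In particular $I$ is not empty when $\alpha$ is small.

\emph{Step 3: choice of the tilt.}
Let $t=\sum_{i\in I}\rho(x_i,y_i)$. Call a grid point $s$ \emph{sufficient} if $\sum_{i\in I}\mu_s(x_i)\le t$. If $s$ is not sufficient, then it is finite and
\begin{align}
\sum_{i\in I}a_s(x_i)+H
&\overset{(a)}{\le}\sum_{i\in I}\ell_s(x_i,y_i)+\sum_{i\in I}f_s(x_i)+H\notag\\
&\overset{(b)}{\le}n(R+2\alpha)+2\alpha H+n(\bar f_s+2\alpha)+B|I^c|\notag\\
&\overset{(c)}{\le}n(R+\bar f_s+O(\alpha)).\label{eq:insuff}
\end{align}
\begin{itemize}
\item (a) uses \eqref{eq:ell}, $\sigma_s\ge0$ and $\sum_{i\in I}\mu_s(x_i)>t$.
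\item (b) uses \eqref{eq:T1} and \eqref{eq:T2}. Each heavy position contributes at least $-B$ to the sum in \eqref{eq:T2}.
\item (c) uses \eqref{eq:H}.
\end{itemize}

We claim that $\hat s$ is sufficient. Suppose it is not. At a heavy position, $a_{\hat s}(x_i)\le K+B\le\kappa(x_i,y_i)+B$. Then \eqref{eq:T3}, \eqref{eq:H} and \eqref{eq:insuff} give
$$n(\bar a_{\hat s}-\alpha)\le\sum_{i\in I}a_{\hat s}(x_i)+H+B|I^c|\le n(R+\bar f_{\hat s}+O(\alpha)).$$
For small $\alpha$ this contradicts \eqref{eq:top}, because $r=R+\eta/2$.

From now on let $s$ be the smallest sufficient grid point. Then
\begin{equation}\label{eq:cost}
\sum_{i\in I}a_s(x_i)+H\le n(R+\delta+O(\alpha)).
\end{equation}
For $s=0$ this follows from \eqref{eq:H}. Otherwise apply \eqref{eq:insuff} to the preceding grid point $s'$, and use $\bar f_{s'}\le\delta$. The differences $a_s(x_i)-a_{s'}(x_i)$ are nonnegative, so their sum over $I$ is at most their sum over all positions. By \eqref{eq:T3} the latter is at most $3n\alpha$.

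\emph{Step 4: the probability of a match.}
Let $i_0$ maximize $\mu_s(x_i)$ over $I$, and let $I'=I\setminus\{i_0\}$. Draw independent $Y_i'\sim V_s(\cdot|x_i)$ for $i\in I'$. By Feige's inequality (Lemma \ref{lem:feige}), with probability at least $1/13$,
$$\sum_{i\in I'}\rho(x_i,Y_i')\le\sum_{i\in I'}\mu_s(x_i)+\mu_s(x_{i_0})\le t.$$
Let $\Lambda_i=\log\big(V_s(Y_i'|x_i)/Q(Y_i')\big)$, which has mean $a_s(x_i)$. We have $\Lambda_i\le L$ and $\PR\{\Lambda_i<-u\}\le e^{-u}$, so $\E\Lambda_i^2\le L^2+2$. For $n\ge26(L^2+2)/\alpha^2$, Chebyshev's inequality gives $\sum_{i\in I'}\Lambda_i\le\sum_{i\in I}a_s(x_i)+n\alpha$ with probability at least $25/26$. Both events hold with probability at least $1/26$. Changing the measure to $Q^n$ gives
$$Q^n\Big\{\by':\sum_{i\in I'}\rho(x_i,y_i')\le t\Big\}\ge\frac1{26}\exp\Big(-\sum_{i\in I}a_s(x_i)-n\alpha\Big).$$

Require in addition that $\rho(x_{i_0},y_{i_0}')=0$, which has probability at least $e^{-L}$. At each heavy position require $d(x_i,y_i')\le d(x_i,y_i)$, which has probability at least $e^{-B-\kappa(x_i,y_i)}$ because $Q\ge\alpha Q_0$. All these requirements are independent under $Q^n$. Together they imply $d(\bx,\by')\le d(\bx,\by)$, since $d\le q+\rho$ with equality on light pairs. Therefore
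\begin{align*}
-\log p_{Q^n}(\bx,\by)&\le\sum_{i\in I}a_s(x_i)+H+B|I^c|+n\alpha+L+\log26\\
&\le n(R+\delta+O(\alpha)),
\end{align*}
by \eqref{eq:H} and \eqref{eq:cost}. Since $\delta\le\log(1+R)+\eta/2+3\alpha$, a small enough $\alpha$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ach}]
Regard each block of $k$ letters as one letter, and apply Theorem \ref{thm:ach} with length $n/k$, rate $kR$ and slack $k\eta/2$. Outside an event of exponentially small probability, $p_{Q^{n/k}}(\bX,\bY)\ge e^{-n(R'-\eta/2)}$. For such a pair, all words of $\cC$ are worse than $\bY$ with probability at most $\exp(-e^{n\eta/2}/2)$. This gives \eqref{eq:dominate} after adjusting $c$ and $n_0$. For \eqref{eq:avg}, take expectations, minimize over the channel, and recall that random coding with $Q^{n/k}$ has distortion at least $\tilde D_n(R',Q^{n/k})$.
\end{proof}

\section{Converse bound}
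We now show that $\psi_k(R)$ cannot be reduced. The comparison is with an actual code. The bound covers every prior with \emph{independent $k$-blocks}, meaning a product of $n/k$ possibly different distributions on $\cY^k$.

\begin{theorem}[The loss is attained]\label{thm:conv}
Let $R>0$, $k\ge1$, $0<\eta<\psi_k(R)$ and $\Gamma>1$. There is $D_0>0$ such that, for every large $n$, some source with $d\le1$ has both of the following properties.
\begin{enumerate}
\item A code with at most $e^{nR}$ words has expected distortion at most $D_0$.
\item Every prior $\Pi$ with independent $k$-blocks has $\tilde D_n(R+\psi_k(R)-\eta,\Pi)\ge\Gamma D_0$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Exact worst-case loss]\label{cor:main}
Fix $R>0$ and $k\ge1$. If $\varepsilon_n>0$, $\varepsilon_n\to0$ and $\frac1n\log\varepsilon_n\to0$, then
$$\lim_{n\to\infty}\Psi_{n,k}(R,\varepsilon_n)=\frac1k\log(1+kR).$$
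\end{corollary}

Each letter of the source has two independent parts. The first can be described at many levels of accuracy. The second is a rare \emph{tag}, which determines how much rate is left for the first.

The first part is defined as follows. Given a large integer $m$, let $\tau=\log\frac m{m-1}$, and let $J$ be the largest integer with $J\tau<R$. Let $U$ be uniform on $[m]^J$. A reproduction letter is a pair $\hat u=(j,v)$ with \emph{level} $j\in[J]$ and $v\in[m]^j$. Its \emph{score} against $u$ is $j$ if $v_l\ne u_l$ for all $l\le j$, and is $0$ otherwise. Thus a letter of level $j$ has nonzero score with probability $e^{-j\tau}$. Given $A\ge2$, put
\begin{equation}\label{eq:d0}
d_0(u,\hat u)=\begin{cases}A^{-j}&\text{if the score is }j<J,\\0&\text{if the score is }J.\end{cases}
\end{equation}

\begin{lemma}\label{lem:levels}
Let $R,\eta>0$ and $k\ge1$. One can choose $m$ with $J\ge1$ and $J\tau\ge R-\eta/4$, and $\gamma\in(0,1/2]$, so that the following hold.
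\begin{enumerate}
\item For every length $n'\ge1$ and $j\in[J]$ there is a code $\cB_j(n')$ with at most $2(n'J\log m+1)e^{n'j\tau}$ words such that each source sequence has a word with score $j$ at all positions.
\item Let $\hat{\mathbf U}$ have length $n$ and independent $k$-blocks, and be independent of $\mathbf U$. Then some $j\in[J]$ satisfies
\begin{equation}\label{eq:levels}
\PR\{\text{at most $\gamma n$ positions have score below }j\}\le e^{-n(j\tau+\psi_k(R)-\eta/4)}.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
To prove (1), draw $\lceil(n'J\log m+1)e^{n'j\tau}\rceil$ words with independent uniform letters of level $j$. Each serves a given sequence with probability $e^{-n'j\tau}$. There are $m^{n'J}$ sequences, so the expected number left unserved is at most $e^{-1}<1$.

To prove (2), let $\nu=n/k$, and let $\lambda_b$ be the lowest level in block $b$ of $\hat{\mathbf U}$. Let $q_{b,j}$ be the probability that all scores in this block are at least $j$. Then
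$$q_{b,j}\le\E\left[e^{-k\tau\lambda_b}\Ind{\lambda_b\ge j}\right].$$
Put $w_1=1$ and $w_j=1-e^{-k\tau}$ for $2\le j\le J$. These weights telescope: $\sum_{j\le l}w_je^{k\tau j}=e^{k\tau l}$. Hence $\sum_jw_je^{k\tau j}q_{b,j}\le1$ for each $b$. Averaging over $b$, we find a level $j$ with
$$\frac1\nu\sum_bq_{b,j}\le\frac{e^{-k\tau j}}Z,\qquad Z=\sum_{l=1}^Jw_l=1+(J-1)(1-e^{-k\tau}).$$

Assume $\theta=k\gamma\le1/2$. On the event in \eqref{eq:levels}, some $\nu'=\nu-\lfloor\theta\nu\rfloor$ blocks have all their scores at least $j$. By independence, the union bound and the inequality of arithmetic and geometric means, this has probability at most
$$\binom\nu{\nu'}\left(\frac\nu{\nu'}\cdot\frac{e^{-k\tau j}}Z\right)^{\nu'}
\le\exp\left\{\nu\big(h_2(\theta)+\theta\big)-(1-\theta)n\Big(j\tau+\frac1k\log Z\Big)\right\}.$$
As $m\to\infty$ we have $J\tau\to R$ and $Z\to1+kR$. Since $j\tau<R$, choosing $m$ large and then $\gamma$ small gives \eqref{eq:levels}.
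\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
Take $m,J,\tau,\gamma$ from Lemma \ref{lem:levels}, and put
$$A=\frac{4\Gamma(J+1)}\gamma,\qquad S=\sum_{j=1}^JA^j,\qquad\xi=S^{-2}.$$
None of these depends on $n$. The tag $T$ takes values in the disjoint union $\{0\}\cup\cT_1\cup\dots\cup\cT_J$, where
$$|\cT_j|=\lceil e^{n(J-j)\tau}\rceil,\qquad\PR\{T\in\cT_j\}=\xi A^j/n.$$
It is uniform within each $\cT_j$ and independent of $U$. The source letter is $(U,T)$, the reproduction letter is any pair $(\hat u,\hat t)$, and
$$d\big((u,t),(\hat u,\hat t)\big)=\Ind{t\ne\hat t}+\frac1nd_0(u,\hat u).$$
This is at most $2$. We prove both claims with $D_0=\xi(J+1)$, after which $d$ and $D_0$ can be halved.

To prove (1), suppose first that exactly one tag is nonzero and that it lies in $\cT_j$. Reproduce the tags exactly and use $\cB_j(n)$ for $\mathbf U$. In all other cases output zero tags and use $\cB_J(n)$. The number of words is at most $e^{nJ\tau}$ times a polynomial in $n$, which is below $e^{nR}$ for large $n$.

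A single tag in $\cT_j$ has probability at most $\xi A^j$ and gives distortion at most $A^{-j}$. If the number $F$ of nonzero tags is not $1$, the distortion is $F\le F(F-1)$. The expected distortion is therefore at most
$$\xi J+\E\,F(F-1)\le\xi J+(\xi S)^2=D_0.$$

To prove (2), apply Lemma \ref{lem:levels} to the marginal of $\hat{\mathbf U}$ under $\Pi$, obtaining a level $j$. Let $\cE$ be the event that exactly one tag is nonzero and that it lies in $\cT_j$. Then
$$\PR(\cE)=\xi A^j(1-\xi S/n)^{n-1}\ge\xi A^j/2.$$
Let $\cG\subset\cE$ be the event that, in addition, all tags are reproduced correctly and at most $\gamma n$ positions have score below $j$. Under $P^n\times\Pi$ the tags are independent of $(\mathbf U,\bY)$, and each tag sequence in $\cE$ has probability at most $1/|\cT_j|$. By \eqref{eq:levels},
$$(P^n\times\Pi)(\cG)\le e^{-n(J\tau+\psi_k(R)-\eta/4)}\le e^{-n(R+\psi_k(R)-\eta/2)}.$$
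For any channel of rate $R+\psi_k(R)-\eta$ relative to $\Pi$, \eqref{eq:change} now gives $\PR(\cG)\le e^{-n\eta/2}$. On $\cE\setminus\cG$ either a tag is wrong or more than $\gamma n$ positions have $d_0\ge A^{1-j}$. In both cases the distortion is at least $\gamma A^{1-j}$. For large $n$, uniformly in $\Pi$,
$$\E\,d(\bX,\bY)\ge\gamma A^{1-j}\left(\xi A^j/2-e^{-n\eta/2}\right)\ge\gamma\xi A/4=\Gamma D_0.$$
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
Fix $0<\eta<\psi_k(R)$. Eventually $ne^{-cn}\le\varepsilon_n$, so \eqref{eq:avg} gives $\Psi_{n,k}(R,\varepsilon_n)\le\psi_k(R)+\eta$. The source of Theorem \ref{thm:conv} with $\Gamma=2$ has $\hat D_n^{(k)}(R+\psi_k(R)-\eta)\ge\hat D_n(R)+D_0$, and eventually $D_0>\varepsilon_n$. Since $\hat D_n^{(k)}$ is nonincreasing in the rate, $\Psi_{n,k}(R,\varepsilon_n)\ge\psi_k(R)-\eta$.
\end{proof}

\section{Other tolerances}
The gap in Theorem \ref{thm:conv} is a constant in total distortion. The first proposition shows that no larger order is possible. The second shows that the additive term in \eqref{eq:avg} cannot be deleted.

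\begin{proposition}\label{prop:large}
For all $R,\eta>0$ there are $C$ and $n_0$ such that every source with $d\le1$ satisfies $\hat D_n^{(1)}(R+\eta)\le\hat D_n(R)+C$ for $n\ge n_0$. Hence $\Psi_{n,k}(R,\varepsilon_n)\to0$ whenever $\varepsilon_n\to\infty$.
\end{proposition}
\begin{proof}
Let $V$ attain Shannon's distortion rate function $D(R)$, let $Q$ be its output distribution, and let $\imath(x,y)=\log(V(y|x)/Q(y))$. A channel of rate $R$ has $I(\bX;\bY)\le nR$, so $\hat D_n(R)\ge nD(R)$.

Pass $\bX$ through $V^n$ and write $\imath_i=\imath(X_i,Y_i)$. Choose a smallest set $S$ of positions with $\sum_{i\notin S}\imath_i\le n(R+\eta/2)$. If $|S|\le\sqrt n$, redraw the letters in $S$ from $Q$. Otherwise redraw all letters. The probability, given $\bx$, of choosing a particular small set $S$ and outputting $\by$ is at most $e^{n(R+\eta/2)}Q^n(\by)$. So the resulting channel satisfies
$$W(\by|\bx)\le\left(1+(n+1)^{\sqrt n}e^{n(R+\eta/2)}\right)Q^n(\by),$$
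and it has rate $R+\eta$ for large $n$. Its distortion is at most
$$nD(R)+\E|S|+n\PR\{|S|>\sqrt n\}\le nD(R)+2\,\E|S|^2.$$

It remains to bound $\E|S|^2$. Since $\PR\{\imath_i<-u\}\le e^{-u}$, we have $\E\,\imath_i^+\le R+1$ and $\E(\imath_i^-)^2\le2$. Fix $t\in[n]$ and put $b=6n(R+1)/t$. The number of positions with $\imath_i>b$ is binomial with mean at most $t/6$, so it reaches $t$ with probability at most $(e/6)^t$.

The variables $\min\{\imath_i,b\}$ are at most $b$, have mean at most $R$, and have second moment at most $b(R+1)+2$. By the one-sided Bernstein inequality, their sum exceeds $n(R+\eta/2)$ with probability at most
$$\exp\left(-\frac{n\eta^2/8}{b(R+1)+2+b\eta/6}\right)\le e^{-c't},$$
where $c'>0$ depends only on $R$ and $\eta$. If neither event occurs, the positions with $\imath_i>b$ form an admissible set of size less than $t$. Hence $\PR\{|S|\ge t\}\le(e/6)^t+e^{-c't}$, which bounds $\E|S|^2$ in terms of $R$ and $\eta$.
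\end{proof}

\begin{proposition}\label{prop:zero}
For fixed $R>0$ and $k\ge1$, $\Psi_{n,k}(R,0)\ge(n/k-1)R-o(1)$ as $n\to\infty$.
\end{proposition}
\begin{proof}
Let $n$ be large, $M=\lfloor e^{nR}\rfloor$ and $\cX=\cY=[M]$. For small $\theta>0$ put $P(j)=\theta^{n^j}$ for $j\ge2$, and give the remaining mass to $1$. Let $d(x,y)=P(x)^{-n}\Ind{x\ne y}$. Rescaling $d$ into $[0,1]$ does not affect a comparison at zero tolerance.

Use the $M$ constant words, and encode $\bx$ by its largest letter. A letter $i$ is reproduced wrongly only if some $j>i$ appears elsewhere. So the expected distortion is at most $n^2\sum_{i<j}P(i)^{1-n}P(j)$. This tends to $0$ with $\theta$, since $P(1)\to1$ and $P(j)\le P(i)^n$ for $2\le i<j$.

Every $Q\in\mathcal{P}(\cY^k)$ gives mass at most $1/M$ to some constant block $(j,\dots,j)$. Define $R'$ by $e^{nR'}=M^{n/k}/2$. A channel of rate $R'$ relative to $Q^{n/k}$ reproduces the constant sequence $j$ exactly with probability at most $1/2$. That sequence alone contributes at least $1/2$ to the expected distortion. Thus $\Psi_{n,k}(R,0)\ge R'-R$.
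\end{proof}

\section{Excess distortion}
Given a per-letter threshold $d_{th}$, let $\tilde P_n(R,\Pi)$ be the minimum of $\PR\{d(\bX,\bY)>nd_{th}\}$ over channels of rate $R$ relative to $\Pi$. Since \eqref{eq:dominate} compares distortions sequence by sequence, it gives for every threshold
$$\tilde P_n\big(R+\psi_k(R)+\eta,Q^{n/k}\big)\le\inf_\Pi\tilde P_n(R,\Pi)+e^{-cn}.$$
So the extra rate $\psi_k(R)+\eta$ preserves every error exponent up to $c=c(R,\eta,k)$. The next theorem shows that $\psi_k(R)$ cannot be lowered in this statement, however small $c$ is made. Here the source does not depend on $n$.

\begin{theorem}\label{thm:excess}
Let $R,E>0$, $k\ge1$ and $0<\eta<\psi_k(R)$. There are a source, a threshold and exponents $0<E_1<E_2<E$ such that the following hold for all large $n$.
\begin{enumerate}
\item A code with at most $e^{nR}$ words has excess distortion probability at most $e^{-nE_2}$.
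\item Every prior $\Pi$ with independent $k$-blocks has $\tilde P_n(R+\psi_k(R)-\eta,\Pi)\ge e^{-nE_1}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $m,J,\tau,\gamma$ from Lemma \ref{lem:levels} and use \eqref{eq:d0} with $A=2/\gamma$. Put
$$\zeta=\min\{A^{-J},\eta/(16R)\},\qquad E_1=(1-2\zeta/3)E,\qquad E_2=(1-\zeta/3)E.$$
Let $M$ be a large integer, not depending on $n$. Use tags as before, but with
$$|\cT_j|=\lceil e^{M(J-j)\tau}\rceil,\qquad\PR\{T\in\cT_j\}=e^{-ME}.$$
Let $d_{th}=1$ and
$$d\big((u,t),(\hat u,\hat t)\big)=d_0(u,\hat u)+\frac M\zeta\Ind{t\ne\hat t}+\sum_{j=1}^JM(1-A^{-j})\Ind{t\in\cT_j}.$$

To prove (1), suppose that at most $n/M$ tags are nonzero, and reproduce all tags exactly. Assign to the $l$-th nonzero tag the $l$-th segment of $M$ consecutive positions. If the tag lies in $\cT_j$, encode $\mathbf U$ on that segment with $\cB_j(M)$. Use a fixed letter $\hat u$ at the other positions. A tag and its segment together contribute at most $M(1-A^{-j})+MA^{-j}=M$. Since $d_0\le1$ at the other positions, the total distortion is at most $n$.

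Counting the positions of the tags, their classes, their values and the segment words, the code has at most
$$e^{nh_2(1/M)}\left(4J(MJ\log m+1)e^{MJ\tau}\right)^{n/M}$$
words. This is below $e^{nR}$ for large $M$. Also for large $M$, the probability of more than $n/M$ nonzero tags is at most $(eMJe^{-ME})^{n/M}\le e^{-nE_2}$.

To prove (2), take $j$ from Lemma \ref{lem:levels} for the marginal of $\hat{\mathbf U}$. Let $h=\lceil(1-\zeta)n/M\rceil$, and let $\cE$ be the event that the first $h$ tags lie in $\cT_j$. Then $\PR(\cE)\ge e^{-n(1-\zeta)E-ME}$. On $\cE$ the last term of $d$ sums to at least $n(1-\zeta)(1-A^{-j})\ge n-2nA^{-j}$. Meeting the threshold therefore requires two things:
\begin{itemize}
\item At most $2n/A=\gamma n$ positions have score below $j$.
\item At most $\zeta n/M$ tags are wrong, so at least $(1-2\zeta)n/M$ of the first $h$ are right.
\end{itemize}
Under $P^n\times\Pi$, given $\cE$, $\mathbf U$ and $\bY$, the second has probability at most $2^he^{-(1-2\zeta)n(J-j)\tau}$. The first is independent of $\cE$ and is bounded by \eqref{eq:levels}. By \eqref{eq:change}, every channel of rate $R+\psi_k(R)-\eta$ relative to $\Pi$ satisfies
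$$\PR\{d(\bX,\bY)\le n\mid\cE\}\le2^he^{-n\eta/2+2\zeta nR}\le e^{-n\eta/4}$$
when $M$ and $n$ are large. The excess distortion probability is then at least $\PR(\cE)/2$, which exceeds $e^{-nE_1}$ for large $n$.
\end{proof}

\section{Relation to known bounds}
The closest work is \cite{EF20}, where the advantage of memory is a numerical observation. Its sequel \cite{EF26} treats the prior optimization as a linear program with a reduction by types, which computes the optimum for a given source. Corollary \ref{cor:main} concerns instead the distance from this optimum to the memoryless one, uniformly over sources. We know of no earlier determination of this distance.

For a fixed source, memoryless priors attain the distortion rate function. Under regularity conditions they also attain the optimal redundancy of order $\frac{\log n}n$ per letter \cite{ZYW97,YZ99}. The error terms in these results depend on the source. This is consistent with Theorem \ref{thm:conv}, whose source changes with $n$. For excess distortion the optimal exponent is Marton's \cite{Marton74}. Theorem \ref{thm:excess} shows that i.i.d.\ codebooks can miss it even when given almost $\log(1+R)$ extra nats per letter.

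A term $\log(1+I)+O(1)$ appears in the strong functional representation lemma of Li and El Gamal \cite{LEG18}. There it bounds the excess of an expected description length over a mutual information. In our problem the length is fixed, both sides of the comparison may use long blocks, and the expression is exact with no additive constant.

The function $\RD(\Delta,Q)$ is the rate of a mismatched i.i.d.\ codebook; see \cite{DK02}. Mixing priors in order to serve several sources or rates is familiar from \cite{KZ02,OS14}. When whole codewords are drawn from a mixture, the cost of mixing is paid once per block. Lemma \ref{lem:mix} mixes single letters, so its cost is paid at every position, and Lemma \ref{lem:levels} shows that this cost can be unavoidable.

\section{Concluding remarks}
For average distortion with a subexponentially vanishing tolerance, restricting the prior optimization of \cite{EF20} to memoryless priors costs $\log(1+R)$ nats per letter on the worst finite memoryless sources, as $n\to\infty$. Blocks of fixed length reduce the cost but do not remove it. We have not determined the loss at a fixed positive tolerance, or at a tolerance $e^{-nE}$ with large $E$. We have also made no attempt to optimize the constants $c$ and $n_0$.

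\appendices
\section{Technical lemmas}
In the first two lemmas $\rho\ge0$ satisfies $\min_y\rho(x,y)=0$ for all $x$, and $\RD$ is defined by \eqref{eq:RD}. On $[0,\infty)$ the function $\RD(\Delta)$ is finite, continuous, convex, nonincreasing and eventually zero.

\begin{lemma}\label{lem:mix}
For all $r,\alpha>0$ there is $Q_1\in\mathcal{P}(\cY)$ such that $\RD(\Delta,Q_1)\le\RD(\Delta)+\log(1+r)+\alpha$ whenever $\RD(\Delta)\le r$.
\end{lemma}
\begin{proof}
Let $J=\lceil r/\alpha\rceil$ and $\tau=r/J$. For $l\in[J]$ let $W_l$ minimize $\E\rho$ subject to $I(X;Y)\le l\tau$, and let $S_l$ be its output distribution. Put $\pi_l=1-e^{-\tau}$ for $l<J$ and $\pi_J=1$. Then $Z=\sum_l\pi_l\le1+r$. Define $Q_1=Z^{-1}\sum_l\pi_lS_l$.

Given $\Delta$, let $j\in[J]$ be the smallest index with $\RD(\Delta)\le j\tau$. The weights $\omega_l=\pi_le^{-(l-j)\tau}$, for $j\le l\le J$, sum to one. The channel $V=\sum_{l\ge j}\omega_lW_l$ has distortion at most $\Delta$. By the log-sum inequality,
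$$D(V\|Q_1|P)\le\sum_{l\ge j}\omega_l\left(l\tau+\log\frac{Z\omega_l}{\pi_l}\right)=j\tau+\log Z\le\RD(\Delta)+\alpha+\log(1+r).$$
\end{proof}

\begin{lemma}\label{lem:slope}
Let $Q$ satisfy \eqref{eq:Qzero} and \eqref{eq:Qmix} with $r>0$, and define $a_s,\mu_s$ by \eqref{eq:tilt}. Then there are $\hat s\in(0,\infty]$ and, for each finite $s\in[0,\hat s]$, functions of the form \eqref{eq:ell} with $\sigma_s\ge0$ and $\ell_0=0$ that satisfy \eqref{eq:props} and \eqref{eq:top}.
\end{lemma}
\begin{proof}
If $\RD(0)\le r$, put $\Delta_*=0$ and $\sigma_*=\hat s=\infty$. Otherwise choose $\Delta_*>0$ with $\RD(\Delta_*)=r$, and let $-\sigma_*$ be a subgradient of $\RD$ at $\Delta_*$, so that $0<\sigma_*<\infty$. In this case let $\hat s$ be the smallest $s\ge\sigma_*$ with $\bar\mu_s\le\Delta_*$. It is finite because $\bar\mu_s\to0$.

Put $\sigma_s=\min\{s,\sigma_*\}$ and $z_s(x)=\sum_yS(y)e^{-\sigma_s\rho(x,y)}$, where $S\in\mathcal{P}(\cY)$ is chosen to minimize $-\E\log z_s(X)$. Then $0<z_s\le1$ and $\ell_0=0$. The optimality condition for $S$ is $\E\,e^{\ell_s(X,y)}\le1$ for all $y$. The minimum value is given by the parametric form of the rate distortion function \cite{Blahut72}:
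$$-\E\log z_s(X)=F(\sigma_s),\qquad F(\sigma)=\min_{\Delta\ge0}\{\RD(\Delta)+\sigma\Delta\}.$$

Since $\sigma_s\le s$ and $z_s\le1$, we have $f_s\le a_s+s\mu_s=-\log Z_s\le L$. By the Gibbs variational principle,
$$-f_s(x)=\sum_yV_s(y|x)\ell_s(x,y)-D(V_s(\cdot|x)\|Q)\le\log\sum_yQ(y)e^{\ell_s(x,y)}.$$
Hence $\E\,e^{-f_s(X)}\le1$. The same principle and \eqref{eq:Qmix} give, for every $\Delta\ge\Delta_*$,
\begin{equation}\label{eq:gibbs}
\bar a_s+s\bar\mu_s\le\RD(\Delta,Q)+s\Delta\le\RD(\Delta)+s\Delta+\delta.
\end{equation}
To bound $\bar f_s=\bar a_s+\sigma_s\bar\mu_s-F(\sigma_s)$ we consider two cases.

\underline{Case I: $s\le\sigma_*$.} The minimum defining $F(s)$ is attained at some $\Delta\ge\Delta_*$. So \eqref{eq:gibbs} gives $\bar f_s\le\delta$.

\underline{Case II: $\sigma_*<s\le\hat s$.} Here $\bar\mu_s\ge\Delta_*$, by the choice of $\hat s$ and continuity. Using \eqref{eq:gibbs} at $\Delta_*$,
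$$\bar a_s+\sigma_*\bar\mu_s\le r+s\Delta_*+\delta-(s-\sigma_*)\Delta_*=F(\sigma_*)+\delta.$$
Again $\bar f_s\le\delta$, which completes \eqref{eq:props}.

Finally, if $\hat s<\infty$, then
$$\bar a_{\hat s}-\bar f_{\hat s}=F(\sigma_*)-\sigma_*\bar\mu_{\hat s}=r+\sigma_*(\Delta_*-\bar\mu_{\hat s})\ge r,$$
which is \eqref{eq:top}.
\end{proof}

The last lemma is \cite[Theorem 1]{Feige06} after rescaling. The case $\mu=0$ is trivial.
\begin{lemma}[Feige]\label{lem:feige}
Let $\xi_1,\dots,\xi_N$ be independent nonnegative random variables with $\E\xi_i\le\mu$ for all $i$. Then
$$\PR\Big\{\sum_i\xi_i\le\sum_i\E\xi_i+\mu\Big\}\ge\frac1{13}.$$
\end{lemma}

\begin{thebibliography}{99}
\bibitem{EF20} N. Elkayam and M. Feder, ``One shot approach to lossy source coding under average distortion constraints,'' arXiv:2001.03983, 2020.
\bibitem{VH94} S. Verd\'u and T. S. Han, ``A general formula for channel capacity,'' \emph{IEEE Trans. Inf. Theory}, vol. 40, no. 4, 1994.
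\bibitem{CJMW20} Y. Cheng, Z. Jiang, K. Munagala, and K. Wang, ``Group fairness in committee selection,'' \emph{ACM Trans. Econ. Comput.}, vol. 8, no. 4, 2020.
\bibitem{JMW20} Z. Jiang, K. Munagala, and K. Wang, ``Approximately stable committee selection,'' in \emph{Proc. ACM STOC}, 2020.
\bibitem{CLRVW24} M. Charikar, A. Lassota, P. Ramakrishnan, A. Vetta, and K. Wang, ``Six candidates suffice to win a voter majority,'' arXiv:2411.03390, 2024.
\bibitem{EF26} N. Elkayam and M. Feder, ``One-shot information theory via the pairwise error probability: Lossy, joint source-channel, erasure, and multiuser coding,'' arXiv:2608.15169, 2026.
\bibitem{ZYW97} Z. Zhang, E.-H. Yang, and V. K. Wei, ``The redundancy of source coding with a fidelity criterion. Part one: Known statistics,'' \emph{IEEE Trans. Inf. Theory}, vol. 43, no. 1, 1997.
\bibitem{YZ99} E.-H. Yang and Z. Zhang, ``On the redundancy of lossy source coding with abstract alphabets,'' \emph{IEEE Trans. Inf. Theory}, vol. 45, no. 4, 1999.
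\bibitem{Marton74} K. Marton, ``Error exponent for source coding with a fidelity criterion,'' \emph{IEEE Trans. Inf. Theory}, vol. 20, no. 2, 1974.
\bibitem{LEG18} C. T. Li and A. El Gamal, ``Strong functional representation lemma and applications to coding theorems,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, no. 11, 2018.
\bibitem{DK02} A. Dembo and I. Kontoyiannis, ``Source coding, large deviations, and approximate pattern matching,'' \emph{IEEE Trans. Inf. Theory}, vol. 48, no. 6, 2002.
\bibitem{KZ02} I. Kontoyiannis and J. Zhang, ``Arbitrary source models and Bayesian codebooks in rate-distortion theory,'' \emph{IEEE Trans. Inf. Theory}, vol. 48, no. 8, 2002.
\bibitem{OS14} O. Ordentlich and O. Shayevitz, ``Subset-universal lossy compression,'' arXiv:1411.0443, 2014.
\bibitem{Blahut72} R. E. Blahut, ``Computation of channel capacity and rate-distortion functions,'' \emph{IEEE Trans. Inf. Theory}, vol. 18, no. 4, 1972.
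\bibitem{Feige06} U. Feige, ``On sums of independent random variables with unbounded variance and estimating the average degree in a graph,'' \emph{SIAM J. Comput.}, vol. 35, no. 4, 2006.
\end{thebibliography}

\end{document}
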